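\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\mI}{\bm{I}}
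\newcommand{\vl}{\bm{\lambda}}
\newcommand{\ls}{\widehat{\bm{\lambda}}^{*}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{m}}}
\newcommand{\OPTh}{\widehat{\mathrm{OPT}}_{\mathrm{m}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Convergence Proof for Learning a Group DRO Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Li, Karmalkar, and Diakonikolas showed that a primal-dual method with dual extrapolation learns a single neuron from $K$ groups of arbitrarily labeled data, with error within a constant factor of the target's worst-group loss. We give a short proof of their theorem, including its joint bound on the primal and dual iterates. The primal iterates obey a cumulative loss bound for \emph{every} sequence of group weights, and the same cumulative loss controls the dual iterates. Adding the two bounds proves the theorem. The argument uses no gap function, no local sharpness theorem, and no convexity of the activation. Its only outside tools are the VC and matrix Chernoff inequalities, and it gives smaller constants from fewer samples. Three details of the original statement need repair: the order of arguments in a divergence, the step size under a very large penalty, and logarithmic terms in the iteration count. We give a counterexample for each and prove the repaired statement.
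\end{abstract}

\section{Introduction}

A model trained on data from several subpopulations can do well on average and still fail on one of them. Group Distributionally Robust Optimization (Group DRO) addresses this by letting an adversary choose the weights of the groups \cite{SKHL20}. Most of its theory requires a convex loss. The simplest model outside that theory is a single neuron $\vx\mapsto\sigma(\vw\cdot\vx)$ under the squared loss. For one distribution with arbitrary labels, efficient constant-factor learners are known under assumptions on the covariates \cite{DGKKS20,DKTZ22,WZDD23}.

Building on \cite{LKDD24}, Cao, Li, Karmalkar, and Diakonikolas \cite{CLKD26} obtained such a guarantee for a Group DRO method. Their algorithm alternates a surrogate gradient step in $\vw$ with a proximal step in the group weights. The gradient step uses extrapolated weights, which may be negative. Handling these weights together with the nonconvex loss takes up much of their proof, which is the only one we know of.

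We show that the two steps can be analyzed separately, and this removes most of the work. Below we fix the setting, state the result, and compare the two proofs. Appendix~\ref{app:related} credits the earlier ideas that we use. All references to statements in \cite{CLKD26} are to the arXiv version of January 2026.

\subsection{Problem Setup}

The learner receives $N/K$ independent examples from each of $K$ distributions $p_1,\dots,p_K$ on $\R^d\times\R$. The activation and the covariates are as in \cite{CLKD26}, except that we allow $\sigma$ to be nonconvex.

\begin{definition}[Unbounded Activation \cite{DKTZ22}]
Let $0<\alpha\le\beta$. We call $\sigma:\R\to\R$ \emph{$(\alpha,\beta)$-unbounded} if it is nondecreasing and $\beta$-Lipschitz, vanishes at $0$, and has $\sigma(s)-\sigma(s')\ge\alpha(s-s')$ whenever $s\ge s'\ge0$.
\end{definition}

\begin{assumption}[Sub-Exponential Tails]\label{as:tail}
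For some $B\ge1$, we have $\Pr_{p_i}[|\vu\cdot\vx|\ge s]\le e^{-s/B}$ for all groups $i$, unit vectors $\vu$, and $s\ge1$.\footnote{Increasing $B$ only weakens the assumption. The normalization $B\ge1$ is that of \cite{WZDD23}, from which \cite{CLKD26} imports its sharpness and moment bounds.}
\end{assumption}

\begin{assumption}[Uniform Margin]\label{as:margin}
For some $\gamma,\zeta\in(0,1]$, we have $\E_{p_i}[\vx\vx^\top\Ind\{\vv\cdot\vx\ge\gamma\|\vv\|\}]\succeq\zeta\mI$ for all groups $i$ and all $\vv\in\R^d$.
\end{assumption}

Let $\cB(W)$ be the centered Euclidean ball of radius $W$ and $\Delta_K$ the probability simplex. The penalty $\phi(\vl)$ is an $f$-divergence of $\vl\in\Delta_K$ from the uniform weights, such as KL or $\chi^2$, and $\nu\ge0$ is its strength.

\begin{definition}[Target and Benchmark]
With $\ell(\vw;\vx,y)=(\sigma(\vw\cdot\vx)-y)^2$, let
\[
\vw_*\in\operatorname*{arg\,min}_{\vw\in\cB(W)}\ \max_{\vl\in\Delta_K}\Big\{\sum_{i=1}^K\lambda_i\,\E_{p_i}[\ell(\vw;\vx,y)]-\nu\phi(\vl)\Big\},
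\qquad
\OPT=\max_i\E_{p_i}[\ell(\vw_*;\vx,y)].
\]
\end{definition}

Given $\eps,\delta\in(0,1)$, the task is to find, with probability $1-\delta$, a vector within squared distance $O(\OPT+\eps)$ of $\vw_*$.

\subsection{Main Result}

We use $\widetilde O$ to hide factors polylogarithmic in all parameters, including $1/\delta$, as in the sample bounds of \cite[Lemmas B.6 and C.1]{CLKD26}. In iteration counts and informal statements, $\alpha,\beta,B,\gamma,\zeta$ are constants.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Under Assumptions~\ref{as:tail} and~\ref{as:margin}, take $\widetilde O(d+W^2/\eps)$ samples per group and a KL or $\chi^2$ penalty. With probability at least $1-\delta$, Algorithm~\ref{alg:main} reaches $\|\vw_n-\vw_*\|^2=O(\OPT+\eps)$. For fixed $W$, this takes $\widetilde O(1+\min\{1/\sqrt\nu,\sqrt K/\eps\})$ iterations.
\end{theorem}

The algorithm and the guarantee are due to \cite{CLKD26}, with $\widetilde O(W^4d/\eps^2)$ samples per group. Our contribution is the proof.

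\subsection{Technical Overview}

The analysis in \cite{CLKD26} bounds a primal-dual gap from both sides. It rests on the sharpness theorem of \cite{WZDD23}, which is local, so an induction must confine the iterates to a ball (their Lemma~3.3). The upper bound linearizes the loss by a case analysis that uses convexity of $\sigma$ (Lemma~3.5). It then estimates four error terms (Lemma~E.2) and absorbs them using Pinsker's inequality and three coupled step-size conditions (Claims~E.3 and~E.4). Three observations replace these steps.

First, the margin assumption holds in every direction, so it can be integrated along the segment from $\vw_*$ to $\vw$. This gives a curvature bound on all of $\R^d$, and there is nothing to localize. The margin condition also passes to the sample directly, by the VC inequality for halfspaces.

Second, extrapolation is harmless \emph{however the weights move}. Summation by parts trades differences of weights for differences of primal iterates. A primal step is proportional to the distance from $\vw_*$ plus the noise level, so curvature absorbs the resulting error. The primal analysis therefore knows nothing about the penalty or the dual update, and it needs one step-size condition.

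Third, the primal analysis bounds the cumulative weighted loss of the iterates. Up to a multiple of the benchmark, this loss is the only error term in the standard inequality for the dual step. It cancels when the two bounds are added.

\section{Preliminaries}

Unmarked norms are Euclidean for vectors and spectral for matrices, and $\Pi$ is the projection onto $\cB(W)$. The Bregman divergence of the penalty is $D_\phi(\vl,\vl')=\phi(\vl)-\phi(\vl')-\ip{\nabla\phi(\vl')}{\vl-\vl'}$. We use only that $\phi$ is convex and is differentiable at the dual iterates, which the algorithm itself requires. Integrating the tail in Assumption~\ref{as:tail} gives
\begin{equation}\label{eq:moment}
\E_{p_i}[\vx\vx^\top]\preceq(1+2B^2)\mI\preceq3B^2\mI .
\end{equation}

Following \cite{WZDD23,CLKD26}, we clip the training labels to $[-M,M]$, where $M=C_M\beta BW\log(\beta BW/\eps)$. Here $C_M\ge3$ is a constant, and $\eps$ is small enough that the logarithm is at least $1$. Population quantities always refer to the original labels. Let $\Eh_i$ be the average over the clipped sample from group $i$, and put
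\[
F_i(\vw)=\Eh_i[\ell(\vw;\vx,y)],\qquad F=(F_1,\dots,F_K),\qquad \OPTh=\max_iF_i(\vw_*).
\]
The next lemma, proved in Appendix~\ref{app:sample}, is all that we need from the sample.

\begin{lemma}[Empirical Margin and Moment Bounds]\label{lem:sample}
There is $N_0=\widetilde O\big(K(B^4d/\zeta^2+\beta^2B^2W^2/\eps)\big)$ such that, for $N\ge N_0$, the following hold with probability at least $1-\delta$ for all $i$ and all $\vv\ne\bm0$:
\begin{equation}\label{eq:event}
\Eh_i[\vx\vx^\top\Ind\{\vv\cdot\vx>0\}]\succeq\tfrac\zeta2\mI,\qquad
\Eh_i[\vx\vx^\top]\preceq9B^2\mI,\qquad
\OPTh\le3(\OPT+\eps).
\end{equation}
\end{lemma}

\section{Convergence Analysis}

The surrogate gradient of group $i$ and the empirical objective are
\[
\vg_i(\vw)=2\beta\,\Eh_i[(\sigma(\vw\cdot\vx)-y)\vx],\qquad L(\vw,\vl)=\ip{\vl}{F(\vw)}-\nu\phi(\vl).
\]
Let $\ls$ maximize $L(\vw_*,\cdot)$ over $\Delta_K$. We keep the constants of \cite{CLKD26}:
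\begin{gather*}
c_1=\frac1{24B}\Big(\frac{\gamma\zeta\alpha}{6B\log(20B/\zeta^2)}\Big)^2,\qquad
C_3=\frac{31\beta\sqrt B}{c_1},\qquad
C_4=27c_1+\frac{2163\beta^4B^2}{c_1},\\
C_W'=2\sqrt3\,\beta WB\sqrt{6\beta^2+C_M^2B\log^2(\beta BW/\eps)},\qquad \nu_0=\frac{\eps}{4K}.
\end{gather*}
With $r=c_1/(8C_4)$ and $q=\sqrt{c_1\nu}/(4\sqrt2\,C_W')$, their step sizes are
\[
\bar a_t=\min\Big\{\frac{(1+r)^{t-1}}{4C_4},\ \tilde a_t\Big\},\qquad\text{where}\quad
\tilde a_t=\max\Big\{(1+q)^{t-1}\frac{\sqrt{\nu_0}}{4C_W'},\ \frac{c_1\nu_0\,t}{32(C_W')^2}\Big\}.
\]
Algorithm~\ref{alg:main} is their method with a cap on the step size, which we discuss after the theorem.

\begin{algorithm}[ht]
\caption{The primal-dual method of \cite{CLKD26}}\label{alg:main}
\DontPrintSemicolon
$\vw_0=\bm0$, \ $\vl_{-1}=\vl_0=\bm1/K$, \ $a_0=A_0=0$, \ $b_0=1$\;
\For{$t=1,\dots,n$}{
$a_t=\min\{\bar a_t,\ b_{t-1}/C_4\}$, \ $A_t=A_{t-1}+a_t$, \ $b_t=1+c_1A_t/2$\;
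$\bar\vl_{t-1}=\vl_{t-1}+\frac{a_{t-1}}{a_t}(\vl_{t-1}-\vl_{t-2})$\;
$\vw_t=\Pi\big(\vw_{t-1}-\frac{a_t}{b_t}\vu_t\big)$, \ where $\vu_t=\sum_i\bar\lambda_{t-1,i}\,\vg_i(\vw_{t-1})$\;
$\vl_t=\operatorname*{arg\,max}_{\vl\in\Delta_K}\big\{a_tL(\vw_t,\vl)-(\nu_0+\nu A_{t-1})D_\phi(\vl,\vl_{t-1})\big\}$\;
}
\KwOut{$\vw_n$}
\end{algorithm}

\subsection{Main Result}

Put $D_0=\frac12\|\vw_0-\vw_*\|^2+\nu_0D_\phi(\ls,\vl_0)$, $T=D_0/\eps$, and $\cL=\log(2+T+T\sqrt{\nu/\nu_0})$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\sigma$ be $(\alpha,\beta)$-unbounded, let Assumptions~\ref{as:tail} and~\ref{as:margin} hold, and let $N\ge N_0$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for every $n\ge1$,
\begin{equation}\label{eq:main}
\frac{1+0.5c_1A_n}{4}\|\vw_n-\vw_*\|^2+(\nu_0+\nu A_n)D_\phi(\ls,\vl_n)\le D_0+\frac{\beta^2}{c_1}A_n(\OPT+\eps).
\end{equation}
On the same event, there is
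\begin{equation}\label{eq:count}
n_0=O\Bigg(\cL+C_W'\min\Bigg\{\frac{\cL}{\sqrt{c_1\nu}},\ \sqrt{\frac{2K\|\vw_*\|^2}{\eps^2}+\frac{D_\phi(\ls,\vl_0)}{\eps}}\Bigg\}\Bigg)
\end{equation}
such that, for every $n\ge n_0$ and every mixture $p$ of $p_1,\dots,p_K$, including the worst-case one,
\begin{align}
\|\vw_n-\vw_*\|&\le C_3\big(\sqrt{\OPT}+\sqrt\eps\big),\label{eq:dist}\\
\E_p[\ell(\vw_n;\vx,y)]&\le2\,\OPT+B\beta^2C_3^2(\OPT+\eps).\label{eq:risk}
\end{align}
\end{theorem}

Theorem~3.1 of \cite{CLKD26} has $120\beta^2B/c_1$ in \eqref{eq:main} and $20B\beta^2C_3^2$ in \eqref{eq:risk}. Our $N_0$ is within its sample bound $\widetilde O(KW^4d/\eps^2)$ whenever $\eps\le W^2$; for larger $\eps$ the zero vector already solves the task. The remaining differences repair three points at which the printed statement is false. Appendix~\ref{app:printed} gives the counterexamples.
\begin{enumerate}
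\item \emph{Order of arguments.} The printed inequality has $D_\phi(\vl_n,\ls)$. We use the order that the proof in \cite{CLKD26} derives. The two agree for $\chi^2$.
\item \emph{The cap.} Without the cap $b_{t-1}/C_4$, inequality \eqref{eq:main} can fail for very large $\nu$. The cap does nothing when the step-size conditions used in the original proof hold. This repair is also unnecessary for fixed $\nu$ and small $\eps$ (Claim~\ref{cl:cap}). Bounds \eqref{eq:dist} and \eqref{eq:risk} hold without the cap for every $\nu$ (Claim~\ref{cl:nocap}).
\item \emph{Logarithms.} The printed count has $\log T$ in place of $\cL$ and omits the additive term.
\end{enumerate}

\subsection{Overview of the Analysis}

From now on we assume \eqref{eq:event}, and the argument is deterministic. We bound the primal and dual iterates separately, both in terms of the cumulative loss $\sum_ta_t\ip{\vl_t}{F(\vw_t)}$. Define the curvature, smoothness, and condition number
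\[
\mu=\alpha\beta\zeta/2,\qquad \Lambda=9\beta^2B^2,\qquad \kappa=\Lambda/\mu\ge18.
\]
The definition of $c_1$ gives $c_1\le\alpha\beta\zeta/(864B^2)=\beta^2/(48\kappa)$. Hence
\begin{equation}\label{eq:const}
c_1\le\mu/4,\qquad 48\kappa\le\beta^2/c_1,\qquad C_4\ge576\kappa\Lambda .
\end{equation}
We measure progress by the correlation $G_i$ of a surrogate gradient with the error, and we measure all error terms by the distance $R$ padded with the noise level $\rho$:
\[
G_i(\vw)=\ip{\vg_i(\vw)}{\vw-\vw_*},\qquad R(\vw)=\|\vw-\vw_*\|+\rho,\qquad \rho=\big(\OPTh/\Lambda\big)^{1/2}.
\]

\subsection{Primal Bound}

The first lemma says that, up to noise, $G_i$ exceeds the loss by a multiple of $R^2$.

\begin{lemma}[Surrogate Gradients]\label{lem:sur}
Each $\vg_i$ is $2\Lambda$-Lipschitz. For every $\vw\in\R^d$, we have $\|\vg_i(\vw)\|\le2\Lambda R(\vw)$ and
\begin{equation}\label{eq:key}
G_i(\vw)\ge F_i(\vw)+\tfrac\mu2R(\vw)^2-8\kappa\,\OPTh .
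\end{equation}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and \eqref{eq:event}, any function $h$ satisfies $\|2\beta\,\Eh_i[h\vx]\|\le2(\Lambda\,\Eh_i[h^2])^{1/2}$. The choice $h=\sigma(\vw\cdot\vx)-\sigma(\vw'\cdot\vx)$ has $\Eh_i[h^2]\le\Lambda\|\vw-\vw'\|^2$ and gives the Lipschitz bound. The residual $\xi=\sigma(\vw_*\cdot\vx)-y$ has $\Eh_i[\xi^2]\le\Lambda\rho^2$, so $\|\vg_i(\vw_*)\|\le2\Lambda\rho$. The norm bound follows.

Let $\ve=\vw-\vw_*$ and $z=\beta\,\ve\cdot\vx$. Write $\sigma(\vw\cdot\vx)-\sigma(\vw_*\cdot\vx)=\theta z$ with $\theta=\theta(\vx)\in[0,1]$. Since $\sigma$ is nondecreasing and has slope at least $\alpha$ on $(0,\infty)$,
\[
\Eh_i[\theta z^2]\ge\alpha\beta\int_0^1\Eh_i\big[(\ve\cdot\vx)^2\,\Ind\{(\vw_*+s\ve)\cdot\vx>0\}\big]\dd s\ge\mu\|\ve\|^2 .
\]
The last step is \eqref{eq:event}; if $\ve\neq\bm0$, then $\vw_*+s\ve$ vanishes for at most one $s$. Using $\Eh_i[z^2]\le\Lambda\|\ve\|^2$ and $\|\ve\|=R-\rho$, we get
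\begin{align*}
G_i(\vw)-F_i(\vw)&=\Eh_i\big[2(\theta z+\xi)z-(\theta z+\xi)^2\big]=\Eh_i\big[\theta(2-\theta)z^2+2(1-\theta)z\xi-\xi^2\big]\\
&\ge\mu(R-\rho)^2-2\Lambda\rho(R-\rho)-\Lambda\rho^2\ \ge\ \mu R^2-4\Lambda\rho R\ \ge\ \tfrac\mu2R^2-8\kappa\Lambda\rho^2.\qedhere
\end{align*}
\end{proof}

The surplus $\frac\mu2R^2$ pays for every error term in the next proof.

\begin{proposition}[Primal Bound]\label{prop:primal}
Run the extrapolation and primal steps of Algorithm~\ref{alg:main} with \emph{arbitrary} $\vl_t\in\Delta_K$ and any nondecreasing positive step sizes satisfying $C_4a_t\le b_t$. Then, for all $n\ge1$,
\[
\frac{b_n}4\|\vw_n-\vw_*\|^2+\sum_{t=1}^na_t\ip{\vl_t}{F(\vw_t)}\le\frac12\|\vw_0-\vw_*\|^2+9\kappa A_n\OPTh .
\]
\end{proposition}

\begin{proof}
Write $\ve_t=\vw_t-\vw_*$, $R_t=R(\vw_t)$, $G^t=(G_i(\vw_t))_{i\le K}$, and $\eta_t=a_t/b_t\le1/(576\kappa\Lambda)$.

\emph{One step is short.} Since $\|\bar\vl_{t-1}\|_1\le3$, Lemma~\ref{lem:sur} gives $\|\vu_t\|\le6\Lambda R_{t-1}$. Thus $\|\vw_t-\vw_{t-1}\|\le\eta_t\|\vu_t\|\le R_{t-1}/2$. It follows that $R_{t-1}\le2R_t$ and $\|\vu_t\|\le12\Lambda R_t$. By the same lemma,
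\begin{equation}\label{eq:drift}
\|G^t-G^{t-1}\|_\infty\le2\Lambda(R_t+R_{t-1})\|\vw_t-\vw_{t-1}\|\le72\Lambda^2\eta_tR_t^2 .
\end{equation}
Projection gives $\|\ve_t\|^2\le\|\ve_{t-1}-\eta_t\vu_t\|^2$. Expand the square, multiply by $b_t/2$, and use $b_t=b_{t-1}+c_1a_t/2$:
\begin{equation}\label{eq:descent}
\frac{b_t}2\|\ve_t\|^2\le\frac{b_{t-1}}2\|\ve_{t-1}\|^2-a_t\ip{\bar\vl_{t-1}}{G^{t-1}}+a_t(c_1+72\Lambda^2\eta_t)R_t^2 .
\end{equation}

\emph{The extrapolation telescopes.} Let $S_t=a_t\ip{\vl_t-\vl_{t-1}}{G^t}$, so that $S_0=0$. By the definition of $\bar\vl_{t-1}$,
\[
a_t\ip{\bar\vl_{t-1}}{G^{t-1}}=a_t\ip{\vl_t}{G^t}-S_t+S_{t-1}-a_t\ip{\vl_{t-1}}{G^t-G^{t-1}}.
\]
Substitute this into \eqref{eq:descent} and bound the last inner product by \eqref{eq:drift}. The coefficient of $a_tR_t^2$ becomes $c_1+144\Lambda^2\eta_t\le\mu/2$. By \eqref{eq:key}, the potential $\Phi_t=\frac{b_t}2\|\ve_t\|^2-S_t$ therefore satisfies
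\begin{equation}\label{eq:step}
\Phi_t-\Phi_{t-1}\le a_t\big(\tfrac\mu2R_t^2-\ip{\vl_t}{G^t}\big)\le a_t\big(8\kappa\,\OPTh-\ip{\vl_t}{F(\vw_t)}\big).
\end{equation}
The correction $S_t$ is small, because $\|\vl_t-\vl_{t-1}\|_1\le2$ and $\|G^t\|_\infty\le2\Lambda R_t^2$:
\begin{equation}\label{eq:boundary}
|S_t|\le4a_t\Lambda R_t^2\le8a_t\Lambda(\|\ve_t\|^2+\rho^2)\le\frac{b_t}4\|\ve_t\|^2+8a_t\OPTh .
\end{equation}
Sum \eqref{eq:step} over $t\le n$, apply \eqref{eq:boundary} at $t=n$, and use $8a_n\le\kappa A_n$.
\end{proof}

\subsection{Dual Bound}

The dual bound, in turn, uses nothing about how the primal iterates are chosen.

\begin{lemma}[Dual Bound]\label{lem:dual}
For arbitrary $\vw_t$ and $a_t>0$, the dual step of Algorithm~\ref{alg:main} gives
\[
(\nu_0+\nu A_n)D_\phi(\ls,\vl_n)\le\nu_0D_\phi(\ls,\vl_0)+\sum_{t=1}^na_t\ip{\vl_t}{F(\vw_t)}+A_n\OPTh .
\]
\end{lemma}

\begin{proof}
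Let $\tau_t=\nu_0+\nu A_t$. The function $h$ maximized by $\vl_t$ is an affine function minus $\tau_t\phi$. First-order optimality thus gives $h(\ls)\le h(\vl_t)-\tau_tD_\phi(\ls,\vl_t)$. Dropping $D_\phi(\vl_t,\vl_{t-1})\ge0$, and then $\ip{\ls}{F(\vw_t)}\ge0$, we obtain
\begin{align*}
\tau_tD_\phi(\ls,\vl_t)-\tau_{t-1}D_\phi(\ls,\vl_{t-1})&\le a_t\big(L(\vw_t,\vl_t)-L(\vw_t,\ls)\big)\\
&\le a_t\big(\ip{\vl_t}{F(\vw_t)}+\nu\phi(\ls)-\nu\phi(\vl_t)\big).
\end{align*}
Since $\ls$ maximizes $L(\vw_*,\cdot)$, we have $\nu\phi(\ls)-\nu\phi(\vl_t)\le\ip{\ls-\vl_t}{F(\vw_*)}\le\OPTh$. Now sum over $t$.
\end{proof}

\subsection{Proof of Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The step sizes of Algorithm~\ref{alg:main} are nondecreasing and satisfy $C_4a_t\le b_t$. Add Proposition~\ref{prop:primal} and Lemma~\ref{lem:dual}. The cumulative losses cancel, and \eqref{eq:main} follows because
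\[
(9\kappa+1)\OPTh\le30\kappa(\OPT+\eps)\le(\beta^2/c_1)(\OPT+\eps).
\]

Suppose that $A_n\ge c_1T/\beta^2$. Then $D_0$ is at most the last term of \eqref{eq:main}, and dividing by $c_1A_n/8$ gives
\[
\|\vw_n-\vw_*\|^2\le(16\beta^2/c_1^2)(\OPT+\eps).
\]
This implies \eqref{eq:dist}. It also implies \eqref{eq:risk}, since $\E_{p_i}[\ell(\vw_n;\vx,y)]\le2\,\OPT+6\beta^2B^2\|\vw_n-\vw_*\|^2$ for every $i$ by \eqref{eq:moment}.

It remains to see how fast $A_n$ grows. Summing $a_j\le(1+r)^{j-1}/(4C_4)$ over $j<t$ gives $b_{t-1}\le(1+r)^{t-1}$. Hence $a_t\ge\min\{b_{t-1}/(4C_4),\tilde a_t\}$, so every step has $b_t\ge(1+r)b_{t-1}$ or $a_t\ge\tilde a_t$. In $2k$ steps, one of these occurs at least $k$ times. As $\tilde a_t$ is nondecreasing,
\[
A_{2k}\ge\min\bigg\{\frac2{c_1}\big((1+r)^k-1\big),\ \max\Big\{\sqrt{\frac{2\nu_0}{c_1\nu}}\big((1+q)^k-1\big),\ \frac{c_1\nu_0k^2}{64(C_W')^2}\Big\}\bigg\},
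\]
where the middle expression is omitted if $\nu=0$. The three expressions reach $c_1T/\beta^2$ at $k=O((1+1/r)\cL)$, $k=O((1+1/q)\cL)$, and $k=\lceil8\beta^{-1}C_W'\sqrt{T/\nu_0}\,\rceil$, respectively. Since $\sqrt{T/\nu_0}$ is the second entry of the minimum in \eqref{eq:count}, this proves the iteration bound.
\end{proof}

\section{Conclusion}

The guarantee of \cite{CLKD26} is the sum of two independent inequalities, and this has two further consequences. The step sizes need not depend on $\nu$, $K$, or $W$. The choice $a_t=b_{t-1}/C_4$ has $b_n=(1+4r)^n$, so it gives Theorem~\ref{thm:main} with $n_0=O(\log(2+T))$, even when $\nu=0$. Also, by Proposition~\ref{prop:primal}, the distance and risk bounds hold for any reweighting rule. A guarantee that shows a benefit from the particular dual update would need a finer benchmark than a constant multiple of $\OPT$.

\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

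\paragraph{Organization}
Appendix~\ref{app:related} discusses earlier work. Appendix~\ref{app:facts} states two standard inequalities, from which Appendix~\ref{app:sample} derives Lemma~\ref{lem:sample}. That completes the proof of Theorem~\ref{thm:main}. Appendix~\ref{app:printed}, which the proof does not use, compares our statement with the printed one.

\section{Additional Related Work}\label{app:related}

\paragraph{Learning a Neuron}
The vector $\vg_i$ is the gradient of the convex surrogate of \cite{AHW95}. Charging cumulative loss to the squared distance from a target is the method of the relative loss bounds in \cite{HKW99} and of the Isotron and GLMtron analyses \cite{KS09,KKSK11}. Proposition~\ref{prop:primal} extends that method to changing, extrapolated group weights. Strong convexity of the surrogate was used for agnostic ReLU regression under log-concave marginals in \cite{DGKKS20}, and strong monotonicity of its gradient for well-specified models in \cite{JN19}. The sharpness theorem of \cite{WZDD23} assumes a margin only in the direction of $\vw_*$. Our curvature bound is easier because \cite{CLKD26} assumes one in every direction. Inequality \eqref{eq:key} plays the role of the linearization lemma of \cite{CLKD26}.

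Since $\OPT$ bounds the loss of $\vw_*$ on each group, a distance guarantee for \emph{some} algorithm can be had by running a learner such as that of \cite{WZDD23} on one group. That reduction says nothing about Algorithm~\ref{alg:main} or its dual iterates, and we do not use it.

\paragraph{Primal-Dual Methods}
Telescoping an extrapolation term is a standard device \cite{CP11,HA21}, and \cite{CLKD26} uses it too. In those analyses the leftover terms are absorbed by the proximal terms of both players. Here the primal curvature alone absorbs them. The first inequality in the proof of Lemma~\ref{lem:dual} is the usual three-point inequality \cite{CT93}, which also appears as Lemma~E.1 of \cite{CLKD26}.

\paragraph{Empirical Lower Bounds}
To transfer the margin condition to the sample, we integrate a VC bound over level sets. We take this argument from Koltchinskii and Mendelson \cite[proof of Theorem~2.5]{KM15}, adding one halfspace to each level set.

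\section{Supplementary Preliminaries}\label{app:facts}

\begin{fact}[VC Inequality; see {\cite[Theorem~2.6]{KM15}} and {\cite[Section~2.6]{VW96}}]\label{fact:vc}
Let $\widehat p$ be the empirical measure of $m$ independent draws from $p$, and let $\mathcal H$ be a class of sets of VC dimension $V$. With probability at least $1-\delta$,
\[
\sup_{H\in\mathcal H}|\widehat p(H)-p(H)|=O\Big(\sqrt{(V+\log(2/\delta))/m}\Big).
\]
The sets $(H_1\cup H_2)\cap H_3$, where $H_1,H_2,H_3$ are halfspaces in $\R^d$, form a class with $V=O(d)$.
\end{fact}

\begin{fact}[Matrix Chernoff {\cite[Theorem~1.1]{Tro12}}]\label{fact:chernoff}
Let $X_1,\dots,X_m$ be i.i.d.\ symmetric $k\times k$ matrices with $0\preceq X_j\preceq U\mI$. For every $s\ge3\|\E X_1\|$,
\[
\Pr\Big[\Big\|\frac1m\sum_{j=1}^mX_j\Big\|\ge s\Big]\le k\,(e/3)^{ms/U}.
\]
\end{fact}

\section{Uniform Convergence and Population Approximation}\label{app:sample}

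\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $m=N/K$. We use four events, each of which fails with probability at most $\delta/4$.

\emph{Margin.} Put $Q=2B\log(16B^2/\zeta)\ge1$, so that
\[
\int_Q^\infty2se^{-s/B}\dd s=2B^2(1+Q/B)e^{-Q/B}\le4B^2e^{-Q/(2B)}=\zeta/4.
\]
For a unit vector $\vu$ and $\vv\ne\bm0$, let $H_s=\{\vx:|\vu\cdot\vx|>s,\ \vv\cdot\vx>0\}$. By Fact~\ref{fact:vc}, $O(Q^4\zeta^{-2}(d+\log(K/\delta)))$ samples per group ensure that $|\widehat p_i(H_s)-p_i(H_s)|\le\zeta/(4Q^2)$ for all $i,\vu,\vv,s$. Then
\[
\Eh_i[(\vu\cdot\vx)^2\Ind\{\vv\cdot\vx>0\}]\ge\int_0^Q2s\,\widehat p_i(H_s)\dd s\ge\int_0^\infty2s\,p_i(H_s)\dd s-\frac\zeta4-\frac\zeta4 .
\]
The last integral equals $\E_{p_i}[(\vu\cdot\vx)^2\Ind\{\vv\cdot\vx>0\}]$, which is at least $\zeta$ by Assumption~\ref{as:margin}.

\emph{Clipping.} Let $y'$ be the clipped label, $z=\sigma(\vw_*\cdot\vx)$, and $\omega=\beta BW\ge e\eps$. Clipping either moves $y$ no farther from $z$, or leaves $|z-y'|=|z|-M$. Thus $(z-y')^2\le(z-y)^2+(|z|-M)_+^2$. Since $|z|\le\beta|\vw_*\cdot\vx|$, Assumption~\ref{as:tail} gives
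\[
\E_{p_i}[(|z|-M)_+^2]\le\int_0^\infty2se^{-(M+s)/\omega}\dd s=2\omega^2e^{-M/\omega}\le2\eps^3/\omega\le\eps .
\]
Hence $\E_{p_i}[(z-y')^2]\le\OPT+\eps$.

\emph{Upper bounds.} Let $\Gamma=B\log(4N(d+1)/\delta)$ and $\mathcal G=\{\vx:\|\vx\|_\infty\le\Gamma,\ |\vw_*\cdot\vx|\le W\Gamma\}$. By a union bound, all $N$ covariates lie in $\mathcal G$ except with probability $\delta/4$. In each group, apply Fact~\ref{fact:chernoff} twice, with
\begin{align*}
X&=\vx\vx^\top\Ind_{\mathcal G}, & U&=d\,\Gamma^2, & s&=9B^2,\\
X&=(z-y')^2\Ind_{\mathcal G}, & U&=(\beta W\Gamma+M)^2, & s&=3(\OPT+\eps).
\end{align*}
These values of $s$ are allowed by \eqref{eq:moment} and the previous paragraph. Summed over groups, each application fails with probability at most $\delta/4$ once $m\ge11(U/s)\log(4Kd/\delta)$. For this, $\widetilde O(d+\beta^2B^2W^2/\eps)$ samples per group suffice. When all covariates lie in $\mathcal G$, the two conclusions are the last two bounds in \eqref{eq:event}.
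\end{proof}

\section{Comparison with the Printed Statement}\label{app:printed}

In this appendix the algorithm runs \emph{without} the cap, exactly as in \cite{CLKD26}. Thus $a_t=\bar a_t$, and $A_t$, $b_t$, and $\eta_t=a_t/b_t$ are computed from these steps.

\subsection{The Uncapped Algorithm}

The original proof relies on the condition $(24c_1+6\beta^2B+2160\beta^4B^2/c_1)a_t\le b_t/4$, asserted in its Claim~E.4.

\begin{claim}\label{cl:cap}
Suppose that this condition holds for all $t$, or that $q\le4r$. Then $C_4a_t\le b_{t-1}$ for all $t$, so Theorem~\ref{thm:main} applies to the uncapped algorithm.
\end{claim}

The inequality $q\le4r$ means $\nu\le8c_1(C_W'/C_4)^2$. It holds for any fixed $\nu$ once $\eps$ is small, because $C_W'\to\infty$ as $\eps\to0$.

\begin{proof}
In the first case, $2C_4a_t\le b_t\le b_{t-1}+C_4a_t$. Now let $q\le4r$. If $t-1\le1/r$, then $C_4a_t\le e/4<1$. Otherwise each of the three sequences defining $a_t$ grows by a factor of at most $1+4r$ from $t-1$ to $t$. By induction, $C_4a_t\le C_4a_{t-1}+c_1a_{t-1}/2\le b_{t-1}$.
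\end{proof}

\begin{claim}\label{cl:nocap}
If $q>4r$ and \eqref{eq:event} holds, the uncapped algorithm satisfies \eqref{eq:dist} and \eqref{eq:risk} for all $n\ge n_0$, where $n_0=O(\log(2+KW/\eps))$.
\end{claim}

\begin{proof}
Since $1+q\ge(1+r)^2$, there is $t_0=O(\log(2+C_W'/\sqrt{\nu_0}))$ such that $a_t=(1+r)^{t-1}/(4C_4)$ for all $t\ge t_0$. For $t\ge t_1:=t_0+\lceil1/r\rceil$,
\[
b_{t-1}\ge(1+r)^{t-1}-(1+r)^{t_0-1}\ge\tfrac12(1+r)^{t-1}\ge C_4a_t .
\]
So \eqref{eq:step} and \eqref{eq:boundary} hold for $t\ge t_1$. Summing over $t_1<t\le n$ and using $\|\ve_{t_1}\|\le2W$ gives
\[
\frac{b_n}4\|\ve_n\|^2\le3b_{t_1}W^2+9\kappa A_n\OPTh .
\]
Conclude as in Section~\ref{sec:proof}, with $3b_{t_1}W^2$ in place of $D_0$. Since $b_{t_1}\le(1+r)^{t_1}$ and $A_n\ge(1+r)^{n-1}/(4C_4)$, a further $O(\log(2+W^2/\eps))$ steps after $t_1$ suffice.
\end{proof}

\subsection{Why the Repairs Are Needed}

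Take $d=W=1$, $\sigma(s)=s$, and $x$ uniform on $\{\pm\frac12\}$. The assumptions hold with $\alpha=\beta=B=1$, $\gamma=\frac12$, and $\zeta=\frac18$. If group $i$ has labels $y=\theta_ix$ with $|\theta_i|\le1$ and $\eps$ is small, then $F_i(w)=(w-\theta_i)^2/4$ and $g_i(w)=(w-\theta_i)/2$ for every sample.

\paragraph{Order of arguments.}
Let $(\theta_1,\theta_2,\theta_3)=(1,-1,0)$ and $\nu=0$, and let $\phi$ be the KL divergence. Then $w_*=0$, and $\ls$ gives no weight to the third group. Every $\vl_n$ has full support, so $D_\phi(\vl_n,\ls)=\infty$, while the right side of the printed inequality is finite.

\paragraph{The cap.}
Let $K=1$ and $\theta_1=\frac12$, so that $w_*=\frac12$, $\OPT=0$, and $D_0=\frac18$. The error $e_t=w_t-w_*$ obeys
\[
|e_t|\ge\min\big\{|1-\eta_t/2|\,|e_{t-1}|,\ \tfrac12\big\}.
\]
Let $\eps\to0$ along values with $\sqrt{\nu_0}/(4C_W')=3\cdot2^{-k}$ for integers $k$, and choose $\nu$ so that $q=1$. Then $a_t=3\cdot2^{t-1-k}$ up to some last step $n$. As $k\to\infty$, we have $n\to\infty$ and $2a_n>(1+r)^n/(4C_4)\to\infty$.

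For $t\le n$ we have $a_t/(1+c_1a_t)\le\eta_t\le a_t$, and $c_1<10^{-3}$. The factors $|1-\eta_t/2|$ with $a_t\le\frac32$ therefore have product at least $\prod_{j\ge2}(1-3\cdot2^{-j})>0$. The factor with $a_t=3$ is at least $0.4$, and the later ones are at least $1$. So $|e_n|\ge c$ for an absolute constant $c>0$. Dividing the printed inequality by $A_n$ would give $c_1c^2/8\le1/(8A_n)+120\eps/c_1\to0$, a contradiction.

\paragraph{Logarithms.}
Let all $\theta_i=\frac12$ and $\nu>0$, and fix $\eps$ with $C_3\sqrt\eps<\frac14$. Then \eqref{eq:dist} requires $w_n>\frac14$. Here $\ls=\vl_0$, so the printed count is bounded independently of $K$. But as $K\to\infty$ each $a_t$ tends to $0$, and hence $w_n\to0$ for each fixed $n$. The count must therefore grow with $K$. It also needs an additive term, since the printed count tends to $0$ as $\nu\to\infty$.

\end{document}
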